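# Consistency under Symmetric Noise Forces Unimodular Invariance in Regression for m × m Positive Definite Matrices, m ≥ 3

Claude

*Autonomous unpublished manuscript*

## Summary

In Euclidean regression with symmetric errors, least squares can be replaced by any even convex function of the residual vector. We ask how much of this freedom remains in intrinsic local polynomial regression for $m\times m$ symmetric positive definite (SPD) matrices under the trace metric. Let $m\ge3$. We show that every continuous criterion $\ell(D,S)$ that is Fisher consistent under all symmetric noise is, up to a function of $S$, an even symmetric function of the log-eigenvalues of $D^{-1}S$ plus a function of the two determinants. Invariance under congruence by matrices of determinant one is therefore a consequence of consistency. On matrices of determinant one, the consistent criteria are exactly the convex functions of this type. The conclusion fails for $m=2$.

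For $m\ge3$ and locally Lipschitz criteria of at most exponential growth, the same form is forced by Riemannian log normal noise whose covariance ranges over an open set. A criterion that is also consistent, in this sense, under log normal noise depends only on determinants. We transfer the characterization to local polynomial estimators of every degree. We also show, for $m\ge 3$, that a smooth criterion with a non-invariant positive definite quadratic part has a bias of the order of the noise variance for some symmetric noise.

## 1. Introduction

Diffusion tensors, deformation tensors and connectivity matrices are SPD matrices, and they are often smoothed along a covariate such as arc length or age. Yuan et al. (2012) introduced intrinsic local polynomial regression (ILPR) for this purpose. They minimized squared geodesic distances under the trace metric and under the Log-Euclidean metric of Arsigny et al. (2007). They also wrote down a second criterion, the squared Frobenius norm of the Riemannian logarithm, and left its consistency undecided. Other criteria are natural as well. One may wish to downweight noisy entries of the residual, to protect against outliers in single entries, or to use a working likelihood. It is therefore useful to know which criteria estimate the right matrix.

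Earlier characterizations concern consistency over classes of distributions that include skewed ones. For a Euclidean mean the criteria are then the Bregman divergences (Savage, 1971; Banerjee et al., 2005). Dimitriadis et al. (2022) connected such results to M-estimation. Navas (2026) studied the question for the barycentres of information geometry, which include a Fréchet mean. The usual tool is Osband's principle (see Fissler and Ziegel, 2016), which makes the gradient of the criterion linear in the residual.

Robust estimation instead assumes symmetric noise (Huber, 1964). The gradient then only has to be odd, and that tool no longer applies. On manifolds, robust criteria are usually functions of the distance (Fletcher et al., 2009; Im and Kurisu, 2026). Particular matrix divergences are known to have the geometric mean as their two-point centre (Sra, 2016; Pitrik and Virosztek, 2020). Affine invariance is normally adopted as a design principle (Pennec et al., 2006). We know of no earlier result that derives it from consistency under symmetric noise.

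For $m\ge3$, we make three contributions.

- We characterize the continuous criteria that are Fisher consistent under all symmetric noise for the trace metric. We assume neither invariance nor differentiability.
- Under a Lipschitz condition, we show that Gaussian noise with an open set of covariances already forces invariance. In this sense, no criterion that depends on more than determinants is consistent under both the Riemannian log normal model and the log normal model.
- We derive the consequences for local polynomial estimators, and find the order of the bias caused by a non-invariant quadratic weighting.

Section 2 defines the estimators and Section 3 states the characterization. Section 4 gives asymptotic results, Section 5 gives examples, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2. Intrinsic Local Polynomial M-estimation for SPD Matrices

Let $\mathrm{Sym}(m)$ and $\mathrm{Sym}^+(m)$ denote the real symmetric and SPD matrices of order $m$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathrm{vecs}(Y)$ for the vector of lower triangular entries of $Y$. For $D,S\in\mathrm{Sym}^+(m)$, let $y(D,S)\in\mathbb R^m$ list the logarithms of the eigenvalues of $D^{-1}S$ in decreasing order, and let $\tau(D)=\log\det D$. The geodesic distance of the trace metric is $g_T(D,S)=\|y(D,S)\|$.

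If $D=GG^T$, the residual of $S$ at $D$ is $\mathcal E=\log(G^{-1}SG^{-T})$. We say that $S$ is *symmetric with centre $D$* if $\mathcal E$ and $-\mathcal E$ have the same law. This does not depend on the choice of $G$, and it does not require rotational symmetry. When $\mathcal E$ is integrable, the centre is the intrinsic expectation of $S$.

We also use two Gaussian models with centre $D$ (Schwartzman, 2006; Yuan et al., 2012). In both, $\mathrm{vecs}(\varepsilon)\sim N(0,\Sigma)$, and we allow $\Sigma$ to be any positive definite matrix of order $m(m+1)/2$.

- (a) *Riemannian log normal model*: $S=G\exp(\varepsilon)G^T$, where $G$ is the Cholesky factor of $D$.
- (b) *Log normal model*: $S=\exp(\log D+\varepsilon)$.

A *criterion* is a continuous real function $\ell(D,S)$ on $\mathrm{Sym}^+(m)^2$. Subtracting $\ell(S,S)$ changes no estimator, so we assume throughout that $\ell(S,S)=0$.

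Let $(x_i,S_i)$, $i=1,\dots,n$, be independent copies of $(X,S)$, with $X$ real. For a kernel $K$ and a bandwidth $h$, put $u_i=(x_i-x_0)/h$ and $w_i=K(u_i)/\sum_jK(u_j)$. For $\alpha=(D,Y_1,\dots,Y_{k_0})$ with $Y_k\in\mathrm{Sym}(m)$, define
$$
\gamma_\alpha(u)=D^{1/2}\exp\Big(\sum_{k=1}^{k_0}Y_ku^k\Big)D^{1/2},\qquad L_n(\alpha)=\sum_{i=1}^nw_i\,\ell(\gamma_\alpha(u_i),S_i).\tag{1}
$$
Minimizing $L_n$ with $\ell=g_T^2$ gives ILPR. If $D(x_0)$ is the centre of $S$ given $X=x_0$, an estimator is *consistent* when it converges in probability to $\alpha_0=(D(x_0),0,\dots,0)$.

We call $\ell$ *Fisher consistent* at a law with centre $D$ if $E\{\ell(D',S)-\ell(D,S)\}\ge0$ for all $D'$. The minimizer need not be unique. We call $\ell$ *symmetry consistent* if it is Fisher consistent at every compactly supported symmetric law.

**(Q1)** Which criteria are symmetry consistent?

Any two SPD matrices can be written as $A=Ge^YG^T$ and $B=Ge^{-Y}G^T$, where $GG^T=A\#B$ is their geometric mean. Every symmetric law is a mixture of uniform laws on such pairs with a common centre. Hence symmetry consistency is equivalent to
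$$
\ell(D,A)+\ell(D,B)\ge\ell(A\#B,A)+\ell(A\#B,B)\quad\text{for all }A,B,D.\tag{2}
$$

Since it is rarely known which of the two Gaussian models is appropriate, we ask a second question.

**(Q2)** Can one criterion be Fisher consistent under both (a) and (b)?

## 3. Consistent Criteria under Log-Euclidean Metric and Trace Metric

### 3.1. Log-Euclidean Metric

Under the Log-Euclidean metric, the residual is $\log S-\log D$. Let $F$ be any even convex function on $\mathrm{Sym}(m)$. Since $F(Y-Z)+F(-Y-Z)\ge2F(Y)$, the criterion $F(\log S-\log D)$ is Fisher consistent whenever this residual is symmetric and the expectations exist. Thus arbitrary weights and entrywise robust criteria are allowed, as in the classical theory.

### 3.2. Trace Metric

Under the trace metric, the relevant criteria have the form
$$
\ell(D,S)=\rho\{y(D,S)\}+\eta\{\tau(D),\tau(S)\},\tag{3}
$$
where $\rho$ and $\eta$ are continuous, and $\rho$ is even and invariant under permutations of its arguments.

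**Theorem 1.** *Suppose that $m\ge3$.*

*(i) Every symmetry consistent criterion has the form (3). In particular, $\ell(TDT^T,TST^T)=\ell(D,S)$ whenever $|\det T|=1$.*

*(ii) A criterion of the form (3) is symmetry consistent if and only if (2) holds for diagonal $A$, $B$ and $D$. When $\eta=0$, this holds if and only if $\rho$ is convex.*

*(iii) A criterion on the SPD matrices of determinant one is symmetry consistent if and only if it equals $\rho\{y(D,S)\}$ for an even, permutation invariant, convex function $\rho$ on $\{y:\sum_iy_i=0\}$.*

Theorem 1 answers (Q1). The noise may be as anisotropic as we like, yet the criterion cannot depend on the eigenvectors of the residual. Nor can it be tuned to the orientation or the anisotropy of the fitted tensor. The theorem also has a geometric consequence.

**Corollary 1.** *Suppose that $m\ge3$. Let $d$ be a continuous distance on the SPD matrices of determinant one such that $d(A,B)=d(A,A\#B)+d(A\#B,B)$ for all $A,B$. Then $d(A,B)$ is a permutation invariant norm of $y(A,B)$.*

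The hypothesis holds whenever the geodesics of the trace metric, with any parametrization, are shortest paths for $d$. Related rigidity theorems are due to Sinyukov (1954), for smooth Riemannian distances, and Lytchak (2012), for distances that preserve the affine parametrization of geodesics. Corollary 1 needs neither assumption.

We next consider the Gaussian models. We say that $\ell$ is *stably consistent* under a model if, for each $D$, it is Fisher consistent for all $\Sigma$ in some non-empty open set. The set may be arbitrarily small and may depend on $D$.

**Theorem 2.** *Suppose that $m\ge3$ and that $\ell$ satisfies the Lipschitz condition (C4) in Appendix A.*

*(i) If $\ell$ is stably consistent under model (a), then it has the form (3).*

*(ii) If $\ell$ is stably consistent under both (a) and (b), then $\ell(D,S)$ depends only on $\det D$ and $\det S$.*

Part (i) shows that the invariance is not an artefact of two-point laws. Part (ii) answers (Q2): such a criterion carries no information about anisotropy or fibre direction.

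## 4. Asymptotic Properties

We now return to the estimators defined by (1). Write $M(D)=E\{\ell(D,S)\mid X=x_0\}$.

**Theorem 3.** *Suppose that $m\ge3$ and $k_0\ge0$, and that the kernel and design conditions (C1) and (C2) hold.*

*(i) Assume that $L_n$ has a consistent sequence of minimizers whenever $S$ is uniform on two matrices and independent of $X$. Then $\ell$ is symmetry consistent, and so has the form (3). If $\ell$ is continuously differentiable, the form (3) already follows when $L_n$ has a consistent sequence of stationary points in each such model.*

*(ii) Let $\ell=\rho\{y(D,S)\}$, where $\rho$ is even, permutation invariant, convex and positive away from $0$. Assume the moment and continuity condition (C3), and that $S$ given $X=x_0$ is symmetric with centre $D(x_0)$. Assume also that $M$ has only one minimizer, which is automatic if $\rho$ is strictly convex. Then minimizers of $L_n$ exist with probability tending to one, and every sequence of minimizers is consistent.*

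The next result shows that a non-invariant weighting already causes bias at second order in the noise level. Suppose that
$$
\ell(GG^T,Ge^YG^T)=Q_G(Y)+O(\|Y\|^3),\tag{4}
$$
where $Q_G$ is a positive definite quadratic form for every $G$.

**Theorem 4.** *Suppose that $m\ge3$, that $\ell$ is infinitely differentiable near $\{D=S\}$, and that (4) holds. Assume that $Q_{G_0}$ is not of the form $a\,\mathrm{tr}(Y^2)+b(\mathrm{tr}\,Y)^2$. Then there are $G$ arbitrarily close to $G_0$ and $Y\in\mathrm{Sym}(m)$ with the following property. If $S$ is uniform on $Ge^{\pm\sigma Y}G^T$, the unique stationary point $D_\sigma$ of $E\,\ell(\cdot,S)$ near $GG^T$ satisfies*
$$
g_T(D_\sigma,GG^T)=c\sigma^2+o(\sigma^2)\quad\text{as }\sigma\to0,\qquad c>0.
$$

The hypothesis concerns only the quadratic part of $\ell$. Therefore no choice of higher order terms removes this bias at all centres and for all symmetric noise.

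## 5. Examples

### 5.1. Functions of the Residual

Let $m\ge3$, fix any continuous choice of square root $G(D)$, and let $F$ be even and convex. By Theorem 1, $F(\mathcal E)$ is symmetry consistent if and only if $F$ depends only on eigenvalues.

This allows least squares, the geometric median, Huber's function of $g_T$, the Thompson distance $\max_i|y_i|$ and the S-divergence $\sum_i\log\cosh(y_i/2)$. It excludes $\sum_{i,j}|\mathcal E_{ij}|$ and entrywise Huber criteria, whose Log-Euclidean counterparts are consistent.

### 5.2. Weighted Least Squares

Consider $\mathrm{vecs}(\mathcal E)^TW\mathrm{vecs}(\mathcal E)$, with the Cholesky factor and a positive definite $W$. Suppose that $m\ge3$ and that this form is not $a\,\mathrm{tr}(\mathcal E^2)+b(\mathrm{tr}\,\mathcal E)^2$. Then it is not orthogonally invariant. By Theorem 2, there is a centre at which it fails to be Fisher consistent for a dense set of covariances in model (a). Theorem 4 applies as well.

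The second criterion of Yuan et al. (2012, equation (3)) is $\|G\mathcal EG^T\|^2$ under the trace metric. Its failure can be seen directly. For $S=e^{\pm Y}$ and $D=e^tI$, its expectation is $e^{2t}(\|Y\|^2+mt^2)$, which is not stationary at $t=0$ if $Y\neq0$. For $m\ge3$, Theorems 1(iii) and 4 show that neither fixing the determinant nor adding higher order terms repairs it.

### 5.3. The Case m = 2

Write $\bar D=D/(\det D)^{1/m}$. For $m=2$, let
$$
\ell(D,S)=\|\bar S\|-\frac{\mathrm{tr}(\bar D\bar S)}{\|\bar D\|}+\{\tau(D)-\tau(S)\}^2.
$$
If $Y\in\mathrm{Sym}(2)$ has trace zero, then $e^Y+e^{-Y}$ is a multiple of $I$. Hence $\bar A+\bar B$ is a positive multiple of $A\#B$. By the Cauchy–Schwarz inequality, (2) holds, with equality only at $D=A\#B$.

Now let $A_t=\mathrm{diag}(e^t,e^{-t})$. The pairs $(I,A_t)$ and $(A_{-t},I)$ are related by a congruence of determinant one. However, $\ell(I,A_t)\to\infty$ as $t\to\infty$, while $\ell(A_{-t},I)\le\sqrt2$. Thus Theorem 1(i) is false for $m=2$.

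## 6. Conclusion and Discussion

For $m\ge3$, the choice of metric determines which criteria can be used under symmetric noise. The Log-Euclidean metric allows every even convex function of the $m(m+1)/2$ residual entries. The trace metric allows only functions of $m$ eigenvalues, apart from a term in the determinants.

Our results restrict criteria that are minimized. They do not restrict estimating equations that are not gradients, or weights computed from a pilot fit, so these remain possible ways to exploit anisotropic noise. We have not classified the criteria for $m=2$. Theorem 2 does not cover lower dimensional families of covariances. It would also be interesting to know which other symmetric spaces have the property in Theorem 1.

## Appendix A. Assumptions

**(C1)** $K$ is a continuous, symmetric, compactly supported probability density.

**(C2)** $h\to0$ and $nh\to\infty$. The covariate has a density $f_X$ that is continuous and positive at $x_0$.

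**(C3)** The law of $S$ given $X=x$ is weakly continuous at $x_0$. For each compact $\mathcal K\subset\mathrm{Sym}^+(m)$, the function $E\{\sup_{D\in\mathcal K}\ell(D,S)^2\mid X=x\}$ is bounded near $x_0$.

**(C4)** For each compact $\mathcal K\subset\mathrm{Sym}^+(m)$, there is a constant $C$ such that, for all $D,D'\in\mathcal K$ and all $S$,
$$
|\ell(D,S)-\ell(D',S)|\le Ce^{Cg_T(I,S)}g_T(D,D').
$$

## Appendix B. Proofs

### B.1. A Differential Identity

Let $\mathcal O$ be the set of pairs $(G,y)$ in which $G$ is invertible and $y\in\mathbb R^m$ has distinct coordinates, in any order. Write $e^y=\mathrm{diag}(e^{y_1},\dots,e^{y_m})$, and put
$$
\Pi(G,y)=(GG^T,Ge^yG^T),\qquad\Lambda=\ell\circ\Pi.
$$
For a matrix $B$, let $\partial_B$ be the vector field $\partial_Bf(G,y)=\frac{d}{dt}f(Ge^{tB},y)|_{t=0}$. For constant matrices, $[\partial_B,\partial_{B'}]=\partial_{[B,B']}$.

Let $c_{ij}=\coth\{(y_i-y_j)/2\}$. For $P\in\mathrm{Sym}(m)$, let $\kappa_P$ be the skew-symmetric matrix with off-diagonal entries $c_{ij}P_{ij}$. The differential of $\Pi$ maps $(GB,\dot y)$ to
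$$
\big(G(B+B^T)G^T,\ G\{Be^y+e^yB^T+e^y\mathrm{diag}(\dot y)\}G^T\big).
$$
If $P$ is the symmetric part of $B$, the second component vanishes exactly when $B=P+\kappa_P$ and $\dot y_i=-2P_{ii}$. Taking $P=0$ and counting dimensions shows that $\Pi$ is a local diffeomorphism on $\mathcal O$. Moreover, the tangent vectors that keep $S$ fixed are exactly
$$
\mathcal W_P=\partial_P+\mathcal V_P,\qquad\mathcal V_P=\partial_{\kappa_P}-2\sum_iP_{ii}\frac{\partial}{\partial y_i}.
$$
The field $\mathcal W_P$ moves $D$ with velocity $2GPG^T$.

Define $\Psi_P=\mathcal W_P\Lambda$ as a Schwartz distribution on $\mathcal O$. All the differential identities below are linear with smooth coefficients, so they are valid for distributions.

Put $f_t(G,y)=\ell(Ge^{2tP}G^T,Ge^yG^T)$. Locally $f_t=\Lambda\circ\Phi_t$, where the $\Phi_t$ are diffeomorphisms that depend smoothly on $t$, with $\Phi_0$ the identity and initial velocity $\mathcal W_P$. A change of variables against a test function gives
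$$
(f_t-f_0)/t\to\Psi_P\quad\text{in the sense of distributions as }t\to0.\tag{5}
$$

For constant $P,P'\in\mathrm{Sym}(m)$, the bracket $[\mathcal W_P,\mathcal W_{P'}]$ also keeps $S$ fixed. Its matrix component is $[P+\kappa_P,P'+\kappa_{P'}]$ plus derivatives of $\kappa_P$ and $\kappa_{P'}$, which are skew-symmetric. The symmetric part of this component is $\Gamma=[\kappa_P,P']-[\kappa_{P'},P]$. Hence the bracket equals $\mathcal W_\Gamma$, and every criterion satisfies
$$
\mathcal W_P\Psi_{P'}-\mathcal W_{P'}\Psi_P=\Psi_\Gamma.\tag{6}
$$

### B.2. The Main Lemma

**Lemma 1.** *Suppose that $m\ge3$ and that $\Psi_P(G,-y)=-\Psi_P(G,y)$ for every $P\in\mathrm{Sym}(m)$. Then $\Psi_P=0$ whenever $P$ has zero diagonal, and $\ell$ has the form (3).*

*Proof. Step 1: separation by parity.* The operator $\partial_P$ preserves parity in $y$, the operator $\mathcal V_P$ reverses it, and $\Gamma$ is odd. The odd and even parts of (6) therefore give two equations:
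$$
\partial_P\Psi_{P'}=\partial_{P'}\Psi_P,\tag{7}
$$
$$
\mathcal V_P\Psi_{P'}-\mathcal V_{P'}\Psi_P=\Psi_\Gamma.\tag{8}
$$
Apply $\partial_{P''}$ to (7) and sum cyclically. This gives
$$
\partial_{[P,P']}\Psi_{P''}+\partial_{[P',P'']}\Psi_P+\partial_{[P'',P]}\Psi_{P'}=0,\tag{9}
$$
an analogue of the classical integrability condition for Codazzi tensors (see Derdziński and Shen, 1983).

*Step 2: three distinct indices.* Let $E_{ij}$ be the matrix units, and put
$$
Z_{ij}=E_{ij}+E_{ji},\quad J_{ij}=E_{ij}-E_{ji},\quad R_{ij}=\partial_{J_{ij}},\quad p_i=\Psi_{E_{ii}},\quad q_{ij}=\Psi_{Z_{ij}}.
$$
For distinct $i,j,k$ we have
$$
[E_{ii},Z_{ij}]=[Z_{ik},Z_{jk}]=J_{ij},\qquad[E_{ii},J_{ij}]=[J_{ik},Z_{jk}]=Z_{ij}.
$$
Apply (9) to the triples $(E_{ii},Z_{ij},E_{kk})$, $(E_{ii},Z_{ij},E_{ii}+E_{jj})$ and $(E_{ii},Z_{ik},Z_{jk})$. The results are, in order,
$$
R_{ij}p_k=0,\qquad R_{ij}(p_i+p_j)=0,\qquad R_{ik}q_{jk}=-R_{ij}p_i.\tag{10}
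$$
Exchanging $i$ and $j$ in the third identity and using the second gives $R_{jk}q_{ik}=R_{ik}q_{jk}$. On the other hand, (8) for the pair $(Z_{ik},Z_{jk})$ reads
$$
c_{ik}R_{ik}q_{jk}-c_{jk}R_{jk}q_{ik}=(c_{ik}-c_{jk})q_{ij}.
$$
Since $c_{ik}-c_{jk}$ never vanishes on $\mathcal O$, we obtain
$$
q_{ij}=R_{ik}q_{jk}=-R_{ij}p_i.\tag{11}
$$

*Step 3: $q_{ij}=0$.* Equation (8) for $(E_{ii},Z_{ij})$ and for $(E_{kk},Z_{ij})$, together with (10) and (11), gives
$$
-2\frac{\partial q_{ij}}{\partial y_i}=c_{ij}(q_{ij}+R_{ij}p_i)=0,\qquad-2\frac{\partial q_{ij}}{\partial y_k}=c_{ij}R_{ij}p_k=0.
$$
By symmetry, $\partial q_{ij}/\partial y_j=0$ as well. So $q_{ij}$ is independent of $y$ on each of the $m!$ chambers obtained by ordering the coordinates.

To compare chambers, note that (11) gives $R_{ik}q_{jk}=q_{ij}$ and $R_{ik}q_{ij}=-q_{jk}$. Thus
$$
q_{jk}(Ge^{\theta J_{ik}},y)=\cos\theta\,q_{jk}(G,y)+\sin\theta\,q_{ij}(G,y).
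$$
For $O=\exp(\pi J_{ik}/2)$, this says that $q_{jk}(GO,y)=q_{ij}(G,y)$.

Let $y'$ be $y$ with coordinates $i$ and $k$ exchanged. Since $Oe^yO^T=e^{y'}$ and $OZ_{jk}O^T=Z_{ij}$, formula (5) gives $q_{jk}(GO,y)=q_{ij}(G,y')$. Hence $q_{ij}$ is unchanged when the transposition $(i\,k)$ is applied to $y$. The same holds for $(j\,k)$.

As $k$ varies, these transpositions generate all permutations. Therefore $q_{ij}$ is independent of $y$ on all of $\mathcal O$. Being odd, it is zero.

*Step 4: invariance.* By (7), $\partial_{Z_{ij}}p_l=\partial_{E_{ll}}q_{ij}=0$ for every $l$. For $m\ge3$, the $Z_{ij}$ generate the $J_{ij}$, and hence the Lie algebra of $SL(m)$. So all derivatives of $\Psi_P$ along the level sets of $\det G$ vanish. Since $SL(m)$ is connected, $\Psi_P(TG,y)=\Psi_P(G,y)$ for $T\in SL(m)$.

The fields $\mathcal W_P$ commute with $G\mapsto TG$. It follows that the continuous function
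$$
\Delta(D,S)=\ell(TDT^T,TST^T)-\ell(D,S)
$$
is locally independent of $D$ on $\Pi(\mathcal O)$. For fixed $S$, the corresponding set of $D$ is
$$
\{S^{1/2}Oe^{-y}O^TS^{1/2}:O\in SO(m),\ y_1>\dots>y_m\},
$$
which is connected and dense. Therefore $\Delta(D,S)=\Delta(S,S)=0$.

*Step 5: the determinant.* The value $\Lambda(G,y)$ is unchanged when a column of $G$ changes sign, or when the columns of $G$ and the coordinates of $y$ are permuted together. By Step 4, $\Lambda$ is thus a continuous function of $\tau=\tau(GG^T)$ and $y$, symmetric in $y$.

Let $\Lambda_+$ and $\Lambda_-$ be its even and odd parts in $y$. Since $p_i=2(\partial/\partial\tau-\partial/\partial y_i)\Lambda$ is odd,
$$
\partial\Lambda_+/\partial\tau=\partial\Lambda_-/\partial y_i\qquad(i=1,\dots,m)
$$
on every chamber. Hence $\partial/\partial y_i-\partial/\partial y_j$ annihilates both $\Lambda_-$ and $\partial\Lambda_+/\partial\tau$. So, for each $\tau$, the functions $\Lambda_-(\tau,y)$ and $\Lambda_+(\tau,y)-\Lambda_+(0,y)$ are constant on the convex slice $\sum_iy_i=r$ of each chamber.

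The closures of these slices all contain $(r/m,\dots,r/m)$, so the constants agree. Finally, $r=\tau(S)-\tau(D)$. This proves (3) with $\rho=\Lambda_+(0,\cdot)$. ∎

### B.3. Proofs of Theorem 1 and Corollary 1

*(i)* By (2), $f_t(G,y)+f_t(G,-y)\ge f_0(G,y)+f_0(G,-y)$ for all $t$. Let $t$ tend to zero from each side in (5). The distribution $\Psi_P(G,y)+\Psi_P(G,-y)$ is then both non-negative and non-positive, so Lemma 1 applies.

*(ii)* Necessity is clear. For sufficiency, apply (2) to $A=e^z$, $B=e^{-z}$ and $D=e^v$ with $\sum_iv_i=0$. The terms in $\eta$ cancel, leaving
$$
\rho(z-v)+\rho(z+v)\ge2\rho(z).\tag{12}
$$
So $\rho$ is convex on each hyperplane $\sum_iz_i=r$. Write $y\prec z$ if $y$ is a convex combination of permutations of $z$. Then $y\prec z$ implies $\rho(y)\le\rho(z)$.

Now take arbitrary $A,B,D$, and put
$$
C=A\#B,\quad y=y(C,A),\quad a=y(D,A),\quad b=y(B,D),\quad z=(a+b)/2.
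$$
Horn's inequality (Bhatia, 1997, Chapter III) states that $\log s(UV)\prec\log s(U)+\log s(V)$ for invertible matrices, where $s$ lists the singular values in decreasing order. Apply it to $U=B^{-1/2}D^{1/2}$ and $V=D^{-1/2}A^{1/2}$. Since $y(B,A)=2y$, we get $y\prec z$.

Choose a diagonal $D'$ with $\det D'=\det D$, and set $A'=D'e^a$, $B'=D'e^{-b}$ and $C'=A'\#B'$. The primed and unprimed matrices have equal determinants. By (3) and the diagonal case of (2),
$$
\begin{aligned}
\ell(D,A)+\ell(D,B)&=\ell(D',A')+\ell(D',B')\ge\ell(C',A')+\ell(C',B')\\
&=\ell(C,A)+\ell(C,B)+2\{\rho(z)-\rho(y)\}.
\end{aligned}\tag{13}
$$
The last term is non-negative, which proves (2). When $\eta=0$, the diagonal case of (2) is (12) for all $v$. For continuous $\rho$, this is convexity.

*(iii)* Extend the criterion to all SPD matrices as $\ell(\bar D,\bar S)$. This preserves (2), because $\overline{A\#B}=\bar A\#\bar B$. Necessity follows from (i) and (12). For sufficiency, compose $\rho$ with the orthogonal projection onto $\{\sum_iy_i=0\}$ and apply (ii). ∎

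For Corollary 1, the triangle inequality gives (2) with $\ell=d$. So $d=\rho(y)$ as in (iii), and the hypothesis gives $\rho(2y)=2\rho(y)$. By convexity, $\rho(ty)/t$ is non-decreasing in $t>0$. It is unchanged when $t$ is doubled, so it is constant. Hence $\rho$ is a norm. ∎

### B.4. Proof of Theorem 2

*(i)* By (C4) and the theorems of Rademacher and Fubini, for almost every $D$ the differential $d_1\ell(D,S)$ in the first argument exists for almost every $S$. Fix such a $D$. Dominated convergence gives $E\,d_1\ell(D,Ge^\varepsilon G^T)=0$ for all $\Sigma$ in an open set. Thus
$$
d_1\ell(D,Ge^\varepsilon G^T)+d_1\ell(D,Ge^{-\varepsilon}G^T)\tag{14}
$$
has mean zero for these $\Sigma$.

The function (14) is even in $\varepsilon$, so it is a function of $\mathrm{vecs}(\varepsilon)\mathrm{vecs}(\varepsilon)^T$. This is the natural statistic of the exponential family $N(0,\Sigma)$. Such a statistic is complete when the natural parameter ranges over an open set (Lehmann and Romano, 2005, Theorem 4.3.1). Hence (14) vanishes almost everywhere.

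By (C4), $d_1\ell$ is also the distributional derivative of $\ell$ in $D$. Since $\Pi$ is a local diffeomorphism, every $\Psi_P$ is odd, and Lemma 1 applies.

*(ii)* The same argument under model (b) gives, for almost every $(D,S)$,
$$
d_1\ell(D,S)=-d_1\ell(D,S'),\qquad S'=\exp(2\log D-\log S).\tag{15}
$$
Define $N\in\mathrm{Sym}(m)$ by $\mathrm{tr}(NP)=d_1\ell(D,S)[D^{1/2}PD^{1/2}]$. Put
$$
Y=\log(D^{-1/2}SD^{-1/2}),\qquad Y'=\log(D^{-1/2}S'D^{-1/2}).
$$
The first conclusion of Lemma 1 says that $N$ is diagonal in the eigenbasis of $Y$, almost everywhere. By (15), $N$ also commutes with $Y'$ almost everywhere.

We claim that the map $N_0\mapsto([N_0,Y],[N_0,Y'])$ is injective on symmetric matrices of trace zero for almost every $(D,S)$. Its minors are real analytic in $(D,S)$, so one example suffices.

Let $A$ have all entries equal to one, and let $B$ be diagonal with distinct entries. Take $D=e^{\delta A}$ and $S=e^{\delta(A+B)}$. The symmetric Baker–Campbell–Hausdorff formula is
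$$
\log(e^{U/2}e^Ve^{U/2})=U+V-\tfrac1{24}[U,[U,V]]+\tfrac1{12}[V,[V,U]]+\text{terms of order at least five}.
$$
It gives $Y/\delta\to B$ and $(Y+Y')/\delta^3\to-[B,[B,A]]/6$ as $\delta\to0$. All off-diagonal entries of the second limit are non-zero. So only scalar matrices commute with both limits, and injectivity holds for small $\delta>0$.

Thus $N$ is scalar almost everywhere. The derivatives of $\ell(\cdot,S)$ along the level sets of the determinant vanish almost everywhere, and these sets are connected. By continuity, we may replace $D$ by the positive multiple of $S$ with the same determinant. The conclusion now follows from (3). ∎

### B.5. Proof of Theorem 3

Condition (C3) holds automatically in the models of part (i). Let $F(u,S)$ be continuous, and bounded in absolute value by a constant plus $\sup_{D\in\mathcal K}|\ell(D,S)|$ for $u$ in the support of $K$. Then $(nh)^{-1}\sum_iK(u_i)F(u_i,S_i)$ has variance $O\{(nh)^{-1}\}$. By weak continuity and uniform integrability, its mean tends to
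$$
f_X(x_0)\int K(u)E\{F(u,S)\mid X=x_0\}\,du.
$$
Apply this to $F=1$, and to the supremum and infimum of $\ell(\gamma_\alpha(u),S)$ over each of finitely many small balls covering a compact set of $\alpha$. It follows that
$$
L_n(\alpha)\to L(\alpha)=\int K(u)M\{\gamma_\alpha(u)\}\,du\tag{16}
$$
in probability, uniformly on compact sets. The limit is continuous.

*(i)* If minimizers converge to $\alpha_0$, then (16) gives
$$
M\{D(x_0)\}=L(\alpha_0)\le L(D,0,\dots,0)=M(D)
$$
for all $D$. This is (2).

If $\ell$ is continuously differentiable and $S$ takes two values, the gradients in (16) converge in the same way. Consistent stationary points then give $d_1\ell(A\#B,A)+d_1\ell(A\#B,B)=0$. So every $\Psi_P$ is odd, and Lemma 1 applies.

*(ii)* By (2) and symmetry, $D(x_0)$ minimizes $M$. If $\rho$ is strictly convex, equality in (2) forces $a=b=z=y$ in (13). Then $D$ is a metric midpoint of $A$ and $B$, so $D=A\#B$. This proves uniqueness in that case.

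The exponential map satisfies $\|Y-Y'\|\le g_T(e^Y,e^{Y'})$ (Bhatia, 2007, Theorem 6.1.4). With $Y_0=-\log\{D^{-1/2}D(x_0)D^{-1/2}\}$, this gives
$$
\Big\|\sum_{k=0}^{k_0}Y_ku^k\Big\|\le g_T\{\gamma_\alpha(u),D(x_0)\},\qquad\|Y_0\|=g_T\{D,D(x_0)\}.\tag{17}
$$
If $L(\alpha)=L(\alpha_0)$, then $\gamma_\alpha(u)=D(x_0)$ on an interval, and (17) gives $\alpha=\alpha_0$. So $\alpha_0$ is the only minimizer of $L$.

On the finite dimensional space of coefficients $(Y_0,\dots,Y_{k_0})$, the seminorm $\sum_iw_i\|\sum_kY_ku_i^k\|$ converges in probability to a norm, uniformly on the unit sphere. Also, $\rho(y)\ge c_1(\|y\|-1)$ for some $c_1>0$, and hence $\sum_iw_ig_T\{D(x_0),S_i\}=O_p(1)$.

By (17) and the triangle inequality, there is $c_2>0$ such that, with probability tending to one,
$$
L_n(\alpha)\ge c_2\sum_{k=0}^{k_0}\|Y_k\|-O_p(1)\quad\text{for all }\alpha,
$$
where the $O_p(1)$ term does not depend on $\alpha$. Since $L_n(\alpha_0)=O_p(1)$, minimizers exist with probability tending to one and are tight. By (16), they converge to $\alpha_0$. ∎

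### B.6. Proof of Theorem 4

Expand in terms homogeneous in $Y$:
$$
\frac{d}{dt}\ell(Ge^{2tP}G^T,Ge^YG^T)\Big|_{t=0}=\psi^{(1)}_P(G,Y)+\psi^{(2)}_P(G,Y)+O(\|Y\|^3).
$$
By (4), $\psi^{(1)}_P(G,Y)=-4Q_G(P,Y)$, where $Q_G(\cdot,\cdot)$ is the associated bilinear form.

For the two-point law in the theorem, the differential of $E\,\ell(\cdot,S)$ at $GG^T$ is $P\mapsto\sigma^2\psi^{(2)}_P(G,Y)+O(\sigma^3)$. The Hessian at $\sigma=0$ is positive definite. By the implicit function theorem, the stated expansion holds with $c>0$ unless $\psi^{(2)}_P(G,Y)=0$ for all $P$.

Suppose, for a contradiction, that $\psi^{(2)}$ vanishes identically for $G$ near $G_0$. It then also vanishes at $GO$ for every orthogonal $O$. Evaluate (6) at $(G,\sigma y)$ for these matrices. Since $c_{ij}=2/\{\sigma(y_i-y_j)\}+O(\sigma)$, each of $\mathcal V_P\Psi_{P'}$, $\mathcal V_{P'}\Psi_P$ and $\Psi_\Gamma$ equals a term independent of $\sigma$ plus $O(\sigma^2)$. The coefficient of $\sigma$ in (6) therefore shows that $\psi^{(1)}_P(G,\mathrm{diag}\,y)$ satisfies (7), and hence (9).

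Take orthonormal vectors $v,v_1,v_2$, and put $J=v_1v_2^T-v_2v_1^T$. Apply (9) to $(v_1v_1^T,\ v_1v_2^T+v_2v_1^T,\ vv^T)$. This gives $\partial_J\psi^{(1)}_{vv^T}=0$. Since $Q_{GO}(Y)=Q_G(OYO^T)$ and $Jv=0$, this means that
$$
Q_{G_0O}(vv^T,[J,\mathrm{diag}\,y])=0.
$$
Varying $O$, $y$ and the three vectors, we obtain $Q_{G_0}(vv^T,[J,Y])=0$ for all symmetric $Y$ and all skew-symmetric $J$ with $Jv=0$.

Write $Q_{G_0}(P,Y)=\mathrm{tr}\{\mathcal A(P)Y\}$. Then $\mathcal A(vv^T)$ commutes with all such $J$, so
$$
\mathcal A(vv^T)=a(v)vv^T+b(v)I.
$$
Let $(v,v')$ and $(w,w')$ be orthonormal bases of one plane, at an angle that is not a multiple of $\pi/2$. By linearity,
$$
a(v)vv^T+a(v')v'v'^T-a(w)ww^T-a(w')w'w'^T
$$
is a multiple of $I$. Its rank is at most $2<m$, so it is zero. An operator on the plane that is diagonal in both bases is scalar, so the four values of $a$ agree.

Hence $a$ is constant, and $\mathcal A(P)=aP+\beta(P)I$ for a linear form $\beta$. Self-adjointness forces $\beta(P)=b\,\mathrm{tr}\,P$ for a constant $b$. Thus $Q_{G_0}(Y)=a\,\mathrm{tr}(Y^2)+b(\mathrm{tr}\,Y)^2$, contrary to the hypothesis. ∎
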